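\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}

\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Four conditions characterize the spin models that are universal approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Reinhart and De les Coves derived universal approximation of probability distributions from the ability of a binary spin model to reproduce every Hamiltonian at low energy. We replace this hypothesis by conditions that are necessary and sufficient, for spins with values in any compact metric space. Given a closure property, there are only three obstructions: the one-spin marginals are restricted, the interactions fail to distinguish two states, or the states can be ordered so that all interactions are ferromagnetic. Low energy universality turns out not to be necessary in general. For $q$-level models assembled from given interactions and arbitrary fields, it is equivalent to universal approximation, to exact representation, and to the connectivity of a finite graph. We also prove that any set of $q$-level interactions which generates a universal approximator attains precision $\epsilon$ with $\mc{O}(\log(1/\epsilon))$ terms, which is optimal for finite sets. Finally, we show that the ferromagnetic 2d XY and Heisenberg models with magnetic fields are universal approximators of densities.
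\end{abstract}

\maketitle

An energy based model stores a probability distribution in the thermal state of a spin system. Some spins carry the data, and the others are averaged over. Restricted and deep Boltzmann machines do this with binary spins, and their variants use $q$-level spins \cite{MM15} or rotors \cite{St21}. A basic question about such a model is whether it is a universal approximator, that is, whether it comes arbitrarily close to every distribution. This has mostly been settled one architecture at a time \cite{LR08,Mo15}.

Reinhart and De les Coves \cite{Re25} found a general criterion. They derive universal approximation from \emph{universality}, the ability to reproduce every Hamiltonian at low energy \cite{De16,Re24}. Their later work shows that universal models do so with polynomial overhead \cite{Re26}. The criterion is stated for binary spins, and it does not say when universal approximation fails. Its extension to continuous variables is posed as a question in \cite{Re25}.

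Closely related results come from counting complexity. For binary spins with all fields available, Bulatov \emph{et al.}\ \cite{Bu13} determined which interactions generate all Boltzmann weights. Backens \emph{et al.}\ \cite{Ba20} weakened the assumption on the fields to one field of each sign. For $q$-level spins with all fields, the complexity of finding ground states \cite{KZ13} and of approximating partition functions \cite{Ch15} has been classified. Hardness only requires some two states to behave like an antiferromagnetic Ising spin, whereas universal approximation requires control over all states at once.

In this paper, we characterize universal approximators for discrete and continuous spins, with interactions of any order (Theorem~\ref{thm:main}). We then determine when the main theorem of \cite{Re25} applies (Corollary~\ref{cor:univ}). For models assembled from given interactions and arbitrary fields, we prove its converse and reduce its approximation error to zero (Theorem~\ref{thm:fields}). When no coupling can be tuned, we find the optimal cost of precision (Theorem~\ref{thm:rate}). Finally, we apply the characterization to the 2d XY and Heisenberg ferromagnets (Theorem~\ref{thm:XY}).

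\emph{Spin models, free energies and couplings}.---
Spins take values in a compact metric space $X$ with at least two points, called states. We fix a Borel probability measure $\mu$ of full support on $X$, which is uniform if $X$ is finite. A \emph{spin system} $S$ is a finite set of spins with a continuous real Hamiltonian $H_S$, and a \emph{spin model} $\mc{M}$ is any set of spin systems. As in \cite{Re25}, any subset of the spins may serve as the physical spins $\mb{x}$, and the remaining spins $\mb{h}$ are auxiliary. The Boltzmann marginal of $\mb{x}$ has density proportional to $e^{-F}$, where
\begin{equation}
F(\mb{x})=-\log\int e^{-H_S(\mb{x},\mb{h})}\,d\mu(\mb{h})
\end{equation}
is the \emph{free energy}.

A function on $X^n$ is \emph{reachable} if, up to additive constants, it is a uniform limit of free energies of $\mc{M}$. We call $\mc{M}$ a \emph{universal approximator} if every continuous function on $X^n$ is reachable, for every $n$. For finite $X$ this says that the marginals are dense among all distributions, which is the notion of \cite{Re25}. In general it says that positive continuous densities are approximated with uniformly small relative error. All densities are then approximated in total variation.

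We call $\mc{M}$ \emph{thermally closed} if $H_S+H_{S'}$ is reachable whenever $S,S'\in\mc{M}$ are placed on two sets of spins with arbitrary, possibly empty, overlap. The main example is the model $\mc{M}(\Phi)$ \emph{generated} by a set $\Phi$ of continuous interactions. Its Hamiltonians are the finite sums of terms from $\Phi$, each acting on a tuple of distinct spins, where terms may be repeated.

A \emph{field} is a continuous function of one spin, and $\mc{M}$ is \emph{field complete} if every field is reachable. For finite $X$ there is a much weaker property. We call $\mc{M}$ \emph{unbiased} if there is no nonzero $\ell\in\R^X$ with $\sum_a\ell_a=0$ such that
\begin{equation}
\sum_{a\in X}\ell_a\log p(a)\geq0
\end{equation}
holds for all one-spin marginals $p$ of $\mc{M}$.

The remaining properties can be read off the Hamiltonians. A \emph{section} $f(x,y)$ is obtained from some $H_S$, $S\in\mc{M}$, by fixing all spins but two, taken in either order. A \emph{type} is an ordered pair $\pi=(a,b)$ of distinct states, and $\bar\pi=(b,a)$ is its reversal. The coupling of $\pi$ to $\rho=(a',b')$ is
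\begin{equation}
D_f(\pi,\rho)=f(a,b')+f(b,a')-f(a,a')-f(b,b').
\end{equation}
It is unaffected by fields and changes sign when one type is reversed. We call $\mc{M}$ \emph{separating} if for every $\pi$ there are a section $f$ and a type $\rho$ with $D_f(\pi,\rho)\neq0$. We call it \emph{attractive} if $X$ has a total order $\prec$ such that $D_f(\pi,\rho)\geq0$ for all sections whenever $a\prec b$ and $a'\prec b'$.

Following an idea of \cite{KZ13}, we collect the couplings in a graph. The \emph{coupling graph} has the types as vertices, and it joins $\pi$ to $\rho$ if $D_f(\pi,\rho)>0$ for some section $f$. It is connected if and only if $\mc{M}$ is separating and not attractive (Lemma~\ref{lem:graph}). All lemmas are stated and proven in the supplemental material.

\emph{Characterization of universal approximators}.---
Our main result holds for every spin model.

\begin{theorem}\label{thm:main}
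A spin model is a universal approximator if and only if
\begin{enumerate}
\item it is thermally closed,
\item it is field complete,
\item it is separating, and
\item it is not attractive.
\end{enumerate}
For finite $X$, ``field complete'' can be replaced by ``unbiased''.
\end{theorem}

\begin{proof}
A universal approximator satisfies 1 and 2 by definition, and is therefore unbiased if $X$ is finite. It satisfies 3 and 4 by Lemma~\ref{lem:obstruction}. By Lemma~\ref{lem:unbiased}, an unbiased model satisfying 1 and 3 is field complete. It remains to show that 1--4 suffice.

A \emph{bit} of type $(a,b)$ is a spin restricted to $\{a,b\}$, where we write $0$ for $a$ and $1$ for $b$. We call a function of spins and bits reachable if it is a uniform limit of restrictions of reachable functions. Without bits this is the earlier notion. By Lemma~\ref{lem:calculus}, fields and sections are reachable, and reachability is preserved by adding functions, summing out bits and taking uniform limits. We write $[\cdot]$ for the indicator of a statement.

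First, we show that types do not matter. Suppose $D=D_f(\pi,\rho)>0$. On bits $s,t$ of types $\pi,\rho$, the section $f$ equals $\frac D2[s\neq t]$ plus fields. If $F(\cdot,t)$ is reachable, then so is
\begin{equation}\label{eq:wire}
F(\cdot,s)=-\lim_{N\to\infty}\log\sum_t e^{-F(\cdot,t)-\frac{ND}{2}[s\neq t]}.
\end{equation}
Since the coupling graph is connected, the type of any bit can be changed at will. A bit of type $\bar\pi$ is a negated bit of type $\pi$, so bits can also be negated. Hence there is $J>0$ such that $+Jst$ and $-Jst$ are reachable for bits of all types.

Second, we reach all functions of bits, using flag spins as in \cite{LR08,Re25}. Fix a configuration $\mb{z}$ of bits $\mb{s}$, and let $\mathrm{d}$ be the Hamming distance. For $\lambda>0$, the function $NJ\,t\,\mathrm{d}(\mb{s},\mb{z})-t\log\lambda$ is a sum of terms $\pm Js_it$ and fields. Summing out $t$ and letting $N\to\infty$ gives $-\log(1+\lambda)[\mb{s}=\mb{z}]$. Up to a constant, every function of $\mb{s}$ is a sum of such terms.

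Third, we use bits to measure the physical spins. For a section $f$ and a type $\rho=(a',b')$, put
\begin{equation}\label{eq:response}
g(x)=f(x,b')-f(x,a'),\qquad \sigma(x)=\frac1{1+e^{g(x)}}.
\end{equation}
On a bit $s$ of type $\rho$ we have $f(x,s)=f(x,a')+s\,g(x)$. Adding a field on $x$ turns this into
\begin{equation}\label{eq:meter}
-\log\bigl(\sigma(x)^s(1-\sigma(x))^{1-s}\bigr),
\end{equation}
so that $s$ is a coin with bias $\sigma(x)$. Since $g(a)-g(b)=D_f((a,b),\rho)$, the functions $\sigma$ separate the states.

Now let $F$ be continuous on $X^n$. By the Stone--Weierstrass theorem, $e^{-F}$ is uniformly within $\epsilon$ of
\begin{equation}\label{eq:SW}
Q\bigl(\sigma_1(x_{i_1}),\ldots,\sigma_m(x_{i_m})\bigr)
\end{equation}
for some polynomial $Q$. Replacing $Q$ by $\max(Q,\min e^{-F})$ makes it positive without increasing the error. For each $j$, attach $N$ bits to $x_{i_j}$ by \eqref{eq:meter} with $\sigma=\sigma_j$, and let $\hat s_j$ be their mean. By the second step we may add the energy $-\log Q(\hat s_1,\ldots,\hat s_m)$. After summing out all bits, the weight of $\mb{x}$ is the expectation of $Q(\hat s_1,\ldots,\hat s_m)$ over independent coins. Each $\hat s_j$ has mean $\sigma_j(x_{i_j})$ and variance at most $1/(4N)$, and $Q$ is uniformly continuous on $[0,1]^m$. As in Bernstein's approximation theorem, the expectation therefore converges uniformly to \eqref{eq:SW}. Thus $F$ is reachable.
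\end{proof}

For finite $X$, being unbiased, separating and not attractive is witnessed by finitely many strict inequalities. For binary spins, three are enough.

\begin{corollary}\label{cor:binary}
A thermally closed model on $X=\{0,1\}$ is a universal approximator if and only if its systems include a spin with $p(1)>\frac12$, a spin with $p(1)<\frac12$, and two spins with negative covariance.
\end{corollary}

\begin{proof}
Necessity is clear. The first two conditions say that the model is unbiased. For $\pi=(0,1)$, a two-spin free energy has $D_F(\pi,\pi)=\log\frac{p(00)p(11)}{p(01)p(10)}$, which has the sign of the covariance. Now apply Lemma~\ref{lem:obstruction} and Theorem~\ref{thm:main}.
\end{proof}

This special case is essentially contained in \cite{Bu13,Ba20}. The new content of Theorem~\ref{thm:main} concerns spins with three or more levels and continuous spins.

\emph{Universal spin models}.---
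Let $X$ be finite. Recall from \cite{Re25} that $S$ \emph{simulates} $T$ with cut-off $\Delta$ if the following holds after an energy shift. Each $\mb{x}$ with $H_T(\mb{x})\leq\Delta$ has exactly one extension with $H_S(\mb{x},\mb{h})=H_T(\mb{x})$, and $H_S\geq\Delta$ on the remaining configurations. A model is \emph{universal} if it contains such an $S$ for all $T$ and $\Delta$.

\begin{corollary}\label{cor:univ}
A universal spin model is a universal approximator if and only if it is thermally closed. There are universal approximators that are not universal.
\end{corollary}

\begin{proof}
Closure is necessary by Theorem~\ref{thm:main}. In a universal model, every function equals some $\min_{\mb{h}}H_S$ up to a constant. By Lemma~\ref{lem:obstruction}, the model is separating and not attractive. If it is thermally closed, the free energies $F_N$ of $NH_S$ are reachable, and $F_N/N\to\min_{\mb{h}}H_S$. So the reachable fields lie in no half-space through the origin. The model is thus unbiased, and Theorem~\ref{thm:main} applies.

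Now consider the binary model generated by $Jx(1-y)$ and $Jxy$ for all $J>0$. The first interaction biases $x$ towards $0$ and $y$ towards $1$, and the second gives negative covariance. By Corollary~\ref{cor:binary} the model is a universal approximator. It is not universal, since the all zero configuration is a ground state of each of its systems.
\end{proof}

Closure cannot be omitted here. The error $\mc{O}(e^{-\Delta})$ in \cite{Re25} contains a factor that grows with the number of auxiliary spins. That number is bounded independently of $\Delta$ in the applications given there, but it need not be in general. For each $T$ and $\Delta$, let $H_S$ equal $H_T$ on one auxiliary configuration and $\Delta+1$ on all others. Take so many auxiliary spins that the Boltzmann distribution is within $1/10$ of uniform in total variation. These systems form a universal model which is not a universal approximator.

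For generated models with fields, the two notions coincide and the error can be removed altogether.

\begin{theorem}\label{thm:fields}
Let $X$ be finite and let $\Phi$ contain all fields. The following are equivalent for $\mc{M}(\Phi)$.
\begin{enumerate}
\item[(a)] It is universal.
\item[(b)] It is a universal approximator.
\item[(c)] Its coupling graph is connected.
\item[(d)] Every strictly positive distribution is exactly one of its marginals.
\end{enumerate}
In (a) and (d), a target Hamiltonian with $m$ terms of at most $k$ spins each requires at most $Cm$ auxiliary spins, where $C$ depends only on $\Phi$ and $k$.
\end{theorem}

Since $D_f$ is additive in $f$, the coupling graph is determined by the sections of the members of $\Phi$. For finitely many interactions given as rational tables, (c) can thus be tested in polynomial time.

\begin{proof}
By Corollary~\ref{cor:univ}, (a) implies (b). Clearly (d) implies (b), and (b) implies (c) by Theorem~\ref{thm:main} and Lemma~\ref{lem:graph}.

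Assume (c), and let $T\colon X^k\to\R$. Lemma~\ref{lem:ground} provides a Hamiltonian $G(\mb{x},\mb{h})\geq0$ which vanishes on exactly one extension of each $\mb{x}$, and auxiliary bits $t_{\mb{z}}$ which equal $[\mb{x}=\mb{z}]$ on that extension. Extend each $t_{\mb{z}}$ by zero to a field, and consider
\begin{equation}\label{eq:exact}
H_{N,\theta}=NG+\sum_{\mb{z}\in X^k}\theta(\mb{z})\,t_{\mb{z}}.
\end{equation}
For $\theta=T$ and large $N$, this simulates $T$ with any given cut-off.

To obtain (d) we use a fixed point argument, as Smirnov did for belief networks \cite{Sm26}. Let $F_N(\theta)=-\log\sum_{\mb{h}}e^{-H_{N,\theta}}$, a function on $X^k$. As $N\to\infty$, it tends to $\theta$ uniformly on the cube $\|\theta-T\|_\infty\leq1$. For large $N$, the continuous map $\theta\mapsto T+\theta-F_N(\theta)$ therefore sends the cube to itself. By Brouwer's theorem it has a fixed point, where $F_N(\theta)=T$.

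For a target with $m$ terms, add one system \eqref{eq:exact} per term, with disjoint auxiliary spins and $N$ large. This proves (a), (d) and the bound.
\end{proof}

\emph{The cost of precision}.---
Theorem~\ref{thm:fields} relies on continuously tunable fields. By Theorem~\ref{thm:main}, finitely many interactions of fixed strength can also generate a universal approximator. Precision must then be paid for with additional terms. We show that the price is always logarithmic. Write $\|F\|=\max F-\min F$, so that an error $\epsilon$ in this seminorm changes probabilities by at most a factor $e^{\epsilon}$.

\begin{theorem}\label{thm:rate}
Let $X$ be finite and let $\mc{M}(\Phi)$ be a universal approximator. For each $k$ there are a finite set $\Phi_0\subseteq\Phi$ and a constant $C$ with the following property. For all $F\colon X^k\to\R$ and $0<\epsilon\leq\frac12$, some system with at most
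\begin{equation}\label{eq:rate}
C\bigl(\|F\|+\log(1/\epsilon)\bigr)
\end{equation}
terms from $\Phi_0$ has a free energy $F'$ with $\|F'-F\|\leq\epsilon$.
\end{theorem}

Adding such systems, a target with $m$ bounded terms of bounded order costs $\mc{O}(m\log(m/\epsilon))$ terms. Taking $F=-\log(p+\epsilon)$ shows that every distribution $p$ on $X^k$, including those with zeros, is approximated within $\mc{O}(\epsilon)$ by $\mc{O}(\log(1/\epsilon))$ terms.

\begin{proof}
We work modulo constants. Since free energies are dense, there are free energies $F_1,\ldots,F_r$ whose convex hull contains a neighborhood of $0$. Hence $F=\sum_ic_iF_i$ with $c_i\geq0$ and $\sum_ic_i=\mc{O}(\|F\|)$. Using $\lfloor c_i\rfloor$ copies of the $i$-th system costs $\mc{O}(\|F\|)$ terms. The remainder lies in the compact ball $K$ of radius $R=1+\sum_i\|F_i\|$ around $0$. We may thus assume $F\in K$.

We cover $K$ by contracted copies of itself, a device used in \cite{Be20} to implement complex activities in the hard-core model. A system with $2k$ physical spins defines a positive matrix $M(\mb{x},\mb{y})$ of Boltzmann weights. Up to scale, these \emph{realizable} matrices are dense among the positive ones. Attaching a system with free energy $U$ to $\mb{y}$, and summing out $\mb{y}$, gives the free energy
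\begin{equation}
\mc{T}_M(U)=-\log(Me^{-U}).
\end{equation}
By Birkhoff's theorem \cite{Bi57}, for every positive matrix $M$ there is $\kappa<1$ with $\|\mc{T}_M(U)-\mc{T}_M(U')\|\leq\kappa\|U-U'\|$.

For $U\in K$, the matrix $M_U=\mathrm{diag}(e^{-U})(\mb{I}+\mb{1}\mb{1}^t)$ is positive and invertible, and $M_U^{-1}e^{-U}$ is a positive multiple of the all one vector $\mb{1}$. Choose a realizable $M$ close to $M_U$. For all $U'$ near $U$, the vector $M^{-1}e^{-U'}$ is then positive and nearly constant, so that $U'\in\mc{T}_M(K)$. By compactness, finitely many such sets $\mc{T}_M(K)$ cover $K$. Let $\kappa<1$ be a common contraction factor.

Iterating, we write $F=\mc{T}_{M_1}\circ\cdots\circ\mc{T}_{M_L}(U)$ with $U\in K$ and all $M_j$ from this finite list. Replacing $U$ by $0$ causes an error of at most $R\kappa^L$. The result is the free energy of a chain of $L$ systems of bounded size, and $L=\mc{O}(\log(1/\epsilon))$ suffices.
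\end{proof}

For finite $\Phi$, a system with $m$ terms has free energies with $\|F'\|=\mc{O}(m)$. So the first summand of \eqref{eq:rate} is needed, and approximating a point mass within $\epsilon$ requires $\Omega(\log(1/\epsilon))$ terms. If the weights $e^{-\phi}$, $\phi\in\Phi$, are rational, the second summand is needed even for bounded $F$. Indeed, $p(a)/p(b)$ is then a ratio of integers of size $e^{\mc{O}(m)}$, so its logarithm is zero or at least $e^{-\mc{O}(m)}$ in absolute value. A field with $F(a)-F(b)=2\epsilon$ thus requires $m=\Omega(\log(1/\epsilon))$.

\emph{XY and Heisenberg ferromagnets}.---
Let $X$ be the unit sphere in $\R^d$ with the uniform measure, and consider the ferromagnets
\begin{equation}\label{eq:Od}
H(\mb{x})=-\sum_{\{i,j\}}J_{ij}\,x_i\cdot x_j-\sum_iB_i\cdot x_i,
\end{equation}
with $J_{ij}\geq0$ and $B_i\in\R^d$. Only linear fields appear. The cases $d=1,2,3$ are the Ising, XY and Heisenberg models. For a single spin, mixtures of the densities $e^{B\cdot x}$ are known to be universal approximators \cite{NK20}. We obtain all joint densities from nearest neighbor couplings.

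\begin{theorem}\label{thm:XY}
The ferromagnets \eqref{eq:Od} on finite 2d square lattices form a universal approximator if and only if $d\geq2$.
\end{theorem}

\begin{proof}
A bond of strength $J$ has
\begin{equation}
D_f\bigl((a,b),(a',b')\bigr)=J\,(b-a)\cdot(b'-a').
\end{equation}
For $d=1$ the model is attractive, so it is not a universal approximator.

Let $d\geq2$, and first allow arbitrary graphs, so that the model is thermally closed. Taking $(a',b')=(a,b)$ shows that it is separating. Given any total order, label the vertices of an inscribed equilateral triangle as $a\prec b\prec c$. Then $(b-a)\cdot(c-b)<0$, so the model is not attractive. It is field complete by Lemma~\ref{lem:stars}, and hence a universal approximator by Theorem~\ref{thm:main}. By Lemma~\ref{lem:planar}, planar graphs suffice.

Every planar graph is a minor of a square lattice \cite{RST94}. We can thus represent its vertices by disjoint rooted trees in the lattice, and each of its edges by one lattice edge between the corresponding trees. Put the original fields on the roots, the original couplings on these edges, coupling $J$ within the trees, and zero elsewhere. The kernel $e^{Jx\cdot y}$ has a normalization independent of $x$, and it concentrates at $y=x$ as $J\to\infty$. Hence the free energy of the roots converges uniformly, up to constants, to the planar Hamiltonian.
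\end{proof}

\emph{Outlook}.---
Theorem~\ref{thm:main} turns the sufficient criterion of \cite{Re25} into a characterization and extends it to continuous variables. Conditions 1 and 2 are automatic for generated models with fields. In other cases they can require work, as they did for Theorem~\ref{thm:XY}. We see three directions for further study.

First, many architectures prescribe which spins are visible. This restriction matters for efficiency \cite{Re26}, and it prevents us from summing out arbitrary spins. Which further obstructions does it create?

Second, we assumed finite energies and compact $X$. Hard constraints invalidate the proof of Lemma~\ref{lem:graph}, and unbounded spins require control of tails.

Third, Theorem~\ref{thm:rate} uses compactness in a finite dimensional space of functions. For continuous spins the rate should depend on the smoothness of the target, and we do not know its optimal form.

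\clearpage
\appendix
\section*{Supplemental material}

This part contains the lemmas used above.

\begin{lemma}\label{lem:calculus}
Reachability is preserved by uniform limits and by integrating out a spin, $F\mapsto-\log\int e^{-F(\cdot,y)}d\mu(y)$. If $\mc{M}$ is thermally closed, it is preserved by sums with arbitrary overlap. If $\mc{M}$ is also field complete, $\mu$ can be replaced by any finitely supported probability measure $\nu$.
\end{lemma}

In the last case, point masses show that sections are reachable, and $\nu=\frac12(\delta_a+\delta_b)$ sums out a bit.

\begin{proof}
Limits are clear. Integrating out a spin maps free energies to free energies and does not increase uniform distances.

For a sum of two reachable functions, approximate them by free energies of systems $S$ and $S'$. Place these with the prescribed overlap of physical spins and with disjoint auxiliary spins. Then $H_S+H_{S'}$ is reachable, and integrating out the auxiliary spins gives the sum of the two free energies.

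Since $\mu$ has full support, there are continuous probability densities $\beta_{a,N}$ supported within distance $1/N$ of $a$. Add the field $-\log\bigl(\frac1N+\sum_a\nu(a)\beta_{a,N}\bigr)$ on $y$, integrate out $y$, and let $N\to\infty$. The convergence is uniform because $e^{-F}$ is uniformly continuous and bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:graph}
The coupling graph is connected if and only if $\mc{M}$ is separating and not attractive.
\end{lemma}

\begin{proof}
If $\mc{M}$ is not separating, some type is isolated. If it is attractive, no edge joins an increasing type to a decreasing one. In both cases the graph is disconnected.

Conversely, let $\mc{M}$ be separating. For each type $\pi=(a,b)$, choose a section $f$ for which $\gamma_\pi=f(a,\cdot)-f(b,\cdot)$ is not constant. Note that $D_f(\pi,(a',b'))=\gamma_\pi(b')-\gamma_\pi(a')$.

Any two nonconstant functions $\gamma,\gamma'$ separate a common pair of states. Indeed, take $y,z$ with $\gamma(y)\neq\gamma(z)$. If $\gamma'(y)=\gamma'(z)$, take $w$ where $\gamma'$ has another value. Then $\{w,y\}$ or $\{w,z\}$ is such a pair.

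Applied to $\gamma_\pi$ and $\gamma_{\pi'}$, this shows that $\pi$ has a common neighbor with $\pi'$ or with $\bar\pi'$. Reversal is an automorphism of the graph. Hence any component $K$ and its reversal $\bar K$, also a component, together contain all types.

Suppose that the graph is disconnected, so that $K$ and $\bar K$ are disjoint. Then
\begin{equation}\label{eq:K}
D_f(\pi,\rho)\geq0\quad\text{for all }f\text{ and all }\pi,\rho\in K,
\end{equation}
since a negative value would join $\bar\pi$ to $\rho$. Write $a\prec b$ if $(a,b)\in K$. Any two distinct states are comparable in exactly one direction. Assume $a\prec b\prec c\prec a$, and choose $f,\rho$ with $D_f((a,b),\rho)>0$. Then $\rho\in K$, and the identity
\begin{equation}
D_f((a,b),\rho)+D_f((b,c),\rho)+D_f((c,a),\rho)=0
\end{equation}
contradicts \eqref{eq:K}. So $\prec$ is a total order, and $\mc{M}$ is attractive by \eqref{eq:K}.
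\end{proof}

\begin{lemma}\label{lem:obstruction}
Suppose that for each type $\pi$ some reachable two-spin function $F$ has $D_F(\pi,\pi)<0$. Then $\mc{M}$ is separating and not attractive. For finite $X$, the same holds with functions $\min_{\mb{h}}H_S$ in place of reachable ones.
\end{lemma}

For $\pi=(a,b)$, a function with $D_F(\pi,\pi)<0$ is $F(x,y)=\mathrm{dist}(x,a)\,\mathrm{dist}(y,a)$. So the lemma applies to universal approximators and to universal models.

\begin{proof}
Suppose that all couplings of $\pi=(a,b)$ vanish. Then $H_S(a,\mb{y})-H_S(b,\mb{y})$ is unchanged when one coordinate of $\mb{y}$ changes, so it is constant. The same follows for free energies and their limits. Thus $D_F(\pi,\pi)=0$, a contradiction.

Suppose next that $\mc{M}$ is separating and attractive. If $a\prec b$, there are a section $f$ and an increasing type $\rho$ with $D_f((a,b),\rho)>0$. This inequality persists near $(a,b)$, and it forces the nearby types to be increasing. So $\{(a,b):a\prec b\}$ is open, and in particular measurable.

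Let $\wedge,\vee$ denote the coordinatewise minimum and maximum. Every $H=H_S$ is submodular,
\begin{equation}\label{eq:submod}
H(\mb{u}\wedge\mb{v})+H(\mb{u}\vee\mb{v})\leq H(\mb{u})+H(\mb{v}).
\end{equation}
To see this, obtain $\mb{z}^{i,j}$ from $\mb{u}\wedge\mb{v}$ by raising the first $i$ coordinates where $\mb{u}$ is larger and the first $j$ where $\mb{v}$ is larger. Each elementary square of this array gives a two-spin inequality, and their sum is \eqref{eq:submod}.

Submodularity survives integrating out a spin. We recall the argument \cite{KR80}. With $w=e^{-H}$, put
\begin{equation}
\begin{split}
A(s,t)&=w(\mb{u},s)\,w(\mb{v},t),\\
C(s,t)&=w(\mb{u}\wedge\mb{v},s)\,w(\mb{u}\vee\mb{v},t).
\end{split}
\end{equation}
Submodularity gives $A(s,s)\leq C(s,s)$. For $s\prec t$, write $A,C$ for the values at $(s,t)$ and $A',C'$ for those at $(t,s)$. Then $A\leq C$, $A'\leq C$ and $AA'\leq CC'$, whence
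\begin{equation}
A+A'\leq C+AA'/C\leq C+C'.
\end{equation}
Integrating over $s\prec t$ and over the diagonal proves the claim. All reachable functions are therefore submodular, so $D_F(\pi,\pi)\geq0$, a contradiction.

For the last statement, apply both arguments to the free energy of $NH_S$, divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:unbiased}
Let $X$ be finite. If $\mc{M}$ is thermally closed, separating and unbiased, then it is field complete.
\end{lemma}

\begin{proof}
The set $\mc{U}\subseteq\R^X$ of reachable fields is closed, and it is stable under sums and under adding constants. Since $\mc{M}$ is unbiased, no nonzero linear functional is nonnegative on $\mc{U}$. Hence $\mc{U}$ generates $\R^X$ as a convex cone.

First, $\mc{U}$ is a group. For $u\in\mc{U}$, write $-u=\sum_ic_iu_i$ with $c_i\geq0$ and $u_i\in\mc{U}$. By Dirichlet's approximation theorem there are integers $N\geq1$ and $N_i\geq0$ with all $|Nc_i-N_i|$ arbitrarily small. Then $(2N-1)u+\sum_i2N_iu_i\in\mc{U}$ is arbitrarily close to $-u$.

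A closed subgroup that spans $\R^X$ has the form $\R^r\times\mathbb{Z}^{|X|-r}$ in suitable linear coordinates. In particular, the rays through $\mc{U}$ are dense. For each state $a$, some $u\in\mc{U}$ thus has its unique minimum at $a$. Large multiples of $u$ fix a spin at $a$, so all sections are reachable.

Choose sections $f_j$ that witness separation for all types, and let $F=\sum_jN_jf_j$ with positive integers $N_j$. For $a\neq b$, the coefficients that make $F(a,\cdot)-F(b,\cdot)$ constant lie in a proper subspace. We choose the $N_j$ outside these finitely many subspaces. Then $F$ is reachable, and the linear forms
\begin{equation}
L_a(\lambda)=\sum_ye^{-F(a,y)}\lambda_y
\end{equation}
are pairwise non-proportional.

Suppose that $\mc{U}\neq\R^X$. Then some nonzero linear functional $\ell$ takes integer values on $\mc{U}$. It vanishes on constants, so $\sum_a\ell_a=0$. Define
\begin{equation}
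\Psi(u)=\sum_a\ell_a\log L_a(e^{-u}).
\end{equation}
For $u\in\mc{U}$ the field $a\mapsto-\log L_a(e^{-u})$ is reachable, so $\Psi(u)$ is an integer.

Fix $u\in\mc{U}$. Since $\Psi$ is unchanged when $\min u$ is subtracted from $u$, the function $\Psi(tu)$ converges as $t\to\infty$. It is therefore constant on large integers $t$, and by Rolle's theorem its derivative has arbitrarily large zeros. This derivative is a quotient of finite real exponential sums in $t$, and a nonzero sum of this kind has constant sign for large $t$. Hence $\Psi(tu)=\Psi(0)$ for all $t$. By density of the rays, $\Psi$ is constant.

Differentiating gives $\sum_a\ell_a\nabla L_a/L_a=0$ on the positive orthant, and hence as an identity of rational functions. Approaching a point where $L_a$ vanishes but no other form does, we find $\ell_a=0$ for each $a$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:ground}
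Let $X$ be finite, let $\Phi$ contain all fields, and let the coupling graph of $\mc{M}(\Phi)$ be connected. For each $k$, the model contains a Hamiltonian $G(\mb{x},\mb{h})\geq0$ that vanishes on exactly one extension of each $\mb{x}\in X^k$. Moreover, for each $\mb{z}\in X^k$ some auxiliary bit equals $[\mb{x}=\mb{z}]$ in all these ground states.
\end{lemma}

\begin{proof}
Start with $k$ spins and $G=0$. Let $H$ be a Hamiltonian of the model, possibly involving new spins. For a large integer $N$, the ground states of $NG+H$ are the minimizers of $H$ among all extensions of ground states of $G$. We refer to this replacement of $G$ as \emph{imposing} $H$, and we shift the minimum to zero by a constant field.

By imposing a field on a new spin, we can append a spin frozen in any state, or a free bit of any type. Through frozen spins, any section can be used as a term.

Let $x$ be an existing spin, let $g$ be as in \eqref{eq:response}, and let $\tau\notin g(X)$. Append a free bit $s$ of type $\rho$ and impose
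\begin{equation}
s\,(g(x)-\tau)-\min(0,g(x)-\tau).
\end{equation}
This is a section plus fields. It is nonnegative and vanishes exactly when $s=[g(x)<\tau]$. So each ground state has a unique extension by this \emph{threshold bit}.

If $x$ is itself a bit of type $\pi=(a,b)$ with $D_f(\pi,\rho)>0$, choosing $g(b)<\tau<g(a)$ makes $s$ a copy of $x$. By connectivity, we can append copies and negated copies of any bit, in any type. Applying one fixed section to such copies, we can use the terms $\pm Jss'$ for any two bits, with a fixed $J>0$.

Given bits $s,s'$, append a free bit $t$ and the necessary copies, and impose $J$ times Rosenberg's penalty \cite{Ro75},
\begin{equation}\label{eq:and}
ss'-2st-2s't+3t.
\end{equation}
It is nonnegative and vanishes exactly when $t=ss'$. With conjunction and negation we can append any Boolean function of existing bits, keeping exactly one ground state for each $\mb{x}$. Since the model is separating, finitely many threshold bits determine $\mb{x}$. Each $[\mb{x}=\mb{z}]$ is a Boolean function of these.
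\end{proof}

\begin{lemma}\label{lem:stars}
Let $d\geq2$. Up to constants, every field on the unit sphere in $\R^d$ is a uniform limit of free energies of ferromagnets \eqref{eq:Od} on star graphs, with the center as physical spin.
\end{lemma}

\begin{proof}
The set $\mc{U}$ of such limits is closed, is stable under sums, and contains the affine functions. Let $k\geq2$, and assume that $\mc{U}$ contains all polynomials of degree less than $k$. By induction and the Stone--Weierstrass theorem, it suffices to show that it contains those of degree $k$.

For a unit vector $v$, let
\begin{equation}
\Lambda(r)=\log\int e^{\sqrt r\,v\cdot y}\,d\mu(y).
\end{equation}
This function is independent of $v$ and smooth for $r>0$. It is not a polynomial, because $\Lambda(r)/\sqrt r\to1$ as $r\to\infty$. We can thus fix $r>0$ with $c=-\Lambda^{(k)}(r)/k!\neq0$.

For small $\tau>0$, choose $J,\beta>0$ with $J^2+\beta^2=r$ and $2J\beta=\tau$. A leaf with coupling $J$ and magnetic field $\beta v$ contributes the free energy
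\begin{equation}
-\Lambda(r+\tau\,v\cdot x)=P_\tau(x)+c\,\tau^k(v\cdot x)^k+\mc{O}(\tau^{k+1}),
\end{equation}
where $P_\tau$ has degree less than $k$. Add $-P_\tau\in\mc{U}$, take $\lfloor t\tau^{-k}\rfloor$ copies, and let $\tau\to0$. This gives $tc\,(v\cdot x)^k\in\mc{U}$ for all $t\geq0$ and all $v$.

Hence $\mc{U}$ contains the convex cone generated by the functions $c\,(v\cdot x)^k$ and the constants. Let $\ell$ be a linear functional on its finite dimensional span that is nonnegative on the cone. Then $\ell$ vanishes on constants. The average of $c\,(v\cdot x)^k$ over $v$ is constant in $x$. So the continuous nonnegative function $v\mapsto\ell(c\,(v\cdot x)^k)$ has average zero, and $\ell=0$. The cone therefore equals its span. By polarization, the span contains all homogeneous polynomials of degree $k$.
\end{proof}

\begin{lemma}\label{lem:planar}
For $d\geq2$, the ferromagnets \eqref{eq:Od} on planar graphs form a universal approximator.
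\end{lemma}

\begin{proof}
We make a finite sequence of replacements. Each has arbitrarily small uniform error once the earlier ones are fixed.

Every section of \eqref{eq:Od} is a single bond plus fields. The third step in the proof of Theorem~\ref{thm:main} therefore approximates any target using fields, bits $\mb{s}$ that are each joined by one bond to one physical spin, and an energy $W(\mb{s})$. Place these bits on a line so that those attached to the same physical spin are consecutive. The physical spins and their bonds can then be drawn below the line without crossings.

Above the line, draw a circuit of AND and NOT gates that computes $t_{\mb{z}}=[\mb{s}=\mb{z}]$ for all $\mb{z}$. It can be made planar, since a crossing of two wires can be replaced by a planar circuit of such gates \cite{Mc81}. Put a bit at each gate terminal and branching point. Assign the energy $[s\neq t]$ to each wire, $[s=t]$ to each NOT gate, and \eqref{eq:and} to each AND gate. An AND gate becomes a triangle, so the graph remains planar. The total energy is nonnegative and vanishes on exactly one extension of each $\mb{s}$. Multiply it by $N$ and add the fields $W(\mb{z})t_{\mb{z}}$. As $N\to\infty$, the free energy of $\mb{s}$ tends to $W$.

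Up to fields, each bond of this circuit is a positive multiple of $[s\neq t]$ or of $[s=t]$. Let $\pi,\rho$ be the types of $s,t$. The coupling graph is connected, so it contains a walk of positive length from $\pi$ to $\rho$, or from $\pi$ to $\bar\rho$, respectively. Replace the bond by a path of bits whose types follow this walk, joined by ferromagnetic bonds. Give one of them the required strength and let the others tend to infinity, as in \eqref{eq:wire}.

Finally, replace the restriction of each bit to two states by a continuous field, as in the proof of Lemma~\ref{lem:calculus}. Then replace every field by a star, using Lemma~\ref{lem:stars}. Subdividing edges and attaching leaves preserve planarity, and the resulting Hamiltonian has the form \eqref{eq:Od}.
\end{proof}

\end{document}
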